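# Boxplots vs. Ranks: How Many Equally Spaced Quantiles Does Distribution-Free Inference About a Shift Require?

Claude

*Autonomous unpublished manuscript*

*Abstract.* Can two boxplots support an inference whose validity needs no assumption about shape? Small, Gastwirth, Krieger and Rosenbaum obtained exact, reasonably efficient inferences about a shift from quartile tables, which served as a stand-in for two boxplots. We show that the boxes themselves, that is, the three quartiles of each sample, permit nothing of the kind. No distribution-free 95% interval computed from them is consistent, and in large samples the shortest such interval comes from a rule taught in schools. Now suppose each sample is summarized by the quantiles that cut it into $K$ equal parts. The error rate at which consistent distribution-free intervals become possible is of exact order $K^{-\theta}$, where $\theta=2$ for groups of equal size and $1<\theta<2$ for any other fixed allocation. The exponent is a sum of two Ornstein–Uhlenbeck eigenvalues. With $N$ observations and level below $1/4$, a distribution-free test can be fully efficient if $K/\sqrt N\to\infty$, and cannot be if $K/\sqrt N\to0$. Finally, replacing the median in each box by the midmean restores distribution-free intervals with length of order $N^{-1/2}$.

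## 1. INTRODUCTION: A QUESTION AND A COUNTEREXAMPLE

### 1.1 What Can Two Boxes Establish?

Tukey (1986) proposed that assumptions should serve efficiency, with validity secured by other means. Small, Gastwirth, Krieger and Rosenbaum (2006) examined this advice for a two-sample shift. They describe the information they use as being essentially the central information in a pair of boxplots. In fact they use a family of $4\times2$ tables, one for each hypothesized shift, which classify the observations by group and by pooled quartile. From these tables, the group rank statistics of Gastwirth (1966) give confidence intervals that are exact for every continuous distribution and efficient enough for several plausible ones.

The tables cannot be recovered from the boxplots. Can the results be improved so that they use only what the boxes show? A reader who finds only medians and quartiles in a published report would like to know. If three quantiles per group are too few, how many are enough?

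Existing methods for such summaries rely on assumptions. The notches of McGill, Tukey and Larsen (1978) use a Normal calibration. Meta-analyses of medians fit parametric families to reported quantiles (McGrath et al., 2020), and Kumaranathunga, De Livera and Prendergast (2026) show how sensitive such fits can be. The distribution-free notches of Hettmansperger (1984) need additional order statistics close to the median. Iwasawa and Nakanishi (2026) study means that are only partially identified by disclosed quantiles.

A shift, in contrast, is identified by the two medians alone, so the obstacle here concerns validity. In this respect our lower bounds descend from Bahadur and Savage (1956), who hid a small mass in the tail to defeat inference about a mean. Quantiles resist that device. We use instead the instability of a sample quantile at a gap in the distribution, studied by Feldman and Tucker (1966).

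Section 1.2 gives the idea in an example. Section 2 finds the shortest interval available from two boxes. Section 3 determines the orders of magnitude of the numbers of quantiles needed for consistency and for efficiency. Section 4 describes a box that avoids the difficulty. Proofs are in the Appendix.

### 1.2 A Motivating Example: Twenty Thousand Observations

Suppose 10,000 controls have quartiles $(-0.67,\,0,\,0.67)$ and 10,000 treated subjects have quartiles $(-0.17,\,0.5,\,1.17)$. This is what one expects from unit Normal distributions shifted by $0.5$, a difference of about 35 standard errors.

Now let both groups be drawn from one distribution with six narrow clumps, located at $-0.67,-0.17,0,0.5,0.67,1.17$, with masses $\frac14,\frac18,\frac18,\frac18,\frac18,\frac14$. Each population quartile falls between two clumps, so each sample quartile must take the lower or the upper one. With probability about $1/4$, all three control quartiles take the lower clump. Independently, with probability about $1/4$, all three treated quartiles take the upper clump. So the two boxes occur about one time in 16 with no treatment effect, and $1/16>0.05$.

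## 2. INFERENCE FROM TWO BOXES

### 2.1 Summaries and Validity

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from continuous distributions $F$ and $G$, and let $N=m+n$. The shift model says $G(x)=F(x-\Delta)$. Limits are taken as $N\to\infty$ with $n/N\to\lambda\in(0,1)$.

For an integer $K\ge2$, write $k=K-1$ and $p_i=i/K$. The *$K$-summary* is $(\mathbf x,\mathbf y)$, where
$$x_i=X_{(\lceil mp_i\rceil)},\qquad y_i=Y_{(\lceil np_i\rceil)},\qquad i=1,\dots,k.$$
For $K=4$ it is the pair of boxes, without whiskers or outliers. Write $D_i=y_i-x_i$, $D^-=\min D_i$ and $D^+=\max D_i$.

A test is a measurable function $\phi(\mathbf x,\mathbf y)\in[0,1]$, which may depend on $m$ and $n$. It is *valid* at level $\alpha$ if $E\phi\le\alpha$ whenever $F=G$ has a density. An interval with measurable endpoints is *valid* if it covers $\Delta$ with probability at least $1-\alpha$ for every $\Delta$ and every $F$ with a density. No invariance, monotonicity or continuity is required of either procedure.

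It would make no difference to demand validity only for smooth, positive densities with finite Fisher information, because these are dense in $L^1$ among densities. The procedures we construct are valid for all continuous $F$.

### 2.2 The Shortest Interval

Call the summary *interlaced* if $x_1<y_1<x_2<\dots<x_k<y_k$, or if the same holds with $\mathbf x$ and $\mathbf y$ exchanged. For $K=4$, put
$$L=\max(y_1-x_2,\;y_2-x_3),\qquad R=\min(y_2-x_1,\;y_3-x_2).$$
Then $[L,R]$ is the set of shifts whose removal leaves each median inside the other group's box. Wild, Pfannkuch, Regan and Horton (2011) proposed this comparison as a first informal rule for schoolchildren with small samples.

**THEOREM 1.**

(a) *Fix $K$. There are numbers $\rho_{m,n}\to K^{-2}$ such that every valid level $\alpha$ test satisfies $\rho_{m,n}\,\phi\le\alpha$ at Lebesgue almost every interlaced summary.*

(b) *Let $K=4$. Suppose $m$ and $n$ are both odd and at least 141, or are both at least 750. Then $[L,R]$ is a valid 95% interval. Every valid 95% interval contains $(L,R)$ at almost every summary for which $L<D^-$ and $D^+<R$.*

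Suppose the shift model holds and $F$ has a positive density. Then $(L,R)$ converges to $(\Delta-g,\Delta+g)$, where $g>0$ is the distance from the median of $F$ to the nearer quartile. Each $D_i$ converges to $\Delta$, so the last condition in (b) has probability tending to one.

The classroom rule is therefore optimal in large samples, although its interval does not shrink. In Section 1.2 its length is about $1.35$. For the same Normal samples, the group rank interval with scores $0,1,2,3$ has length about $0.06$.

## 3. HOW MANY QUANTILES ARE ENOUGH?

### 3.1 Consistency

A sequence of intervals is *consistent* if both endpoints converge in probability to $\Delta$, for every $\Delta$ and every continuous, strictly increasing $F$. The interval $[D^-,D^+]$ is consistent. It inverts a version of Galton's rank order test (Hodges, 1955), and its error rate tends to $2/K$.

Theorem 1 leaves room for a much smaller error rate. To use that room, one must ask that the $D_i$ agree in size as well as in sign. For $\varepsilon>0$, let
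$$I_\varepsilon=\Big[D^--\frac{D^+-D^-}{\varepsilon},\;\; D^++\frac{D^+-D^-}{\varepsilon}\Big].\tag{1}$$
This interval is consistent. Its length is $O_P(N^{-1/2})$ if $F$ has a positive derivative at each $F^{-1}(p_i)$. The difficulty is to bound its error rate over all $F$.

Let $\gamma$ be the standard Normal measure and $\Phi$ its distribution function. Let $H^1(\gamma)$ be the space of functions $h$ with $h,h'\in L^2(\gamma)$. Define
$$\nu(t)=\inf\Big\{\frac{\int h'^2\,d\gamma}{\int h^2\,d\gamma}:\ 0\ne h\in H^1(\gamma),\ h=0\text{ on }[t,\infty)\Big\},$$
$$\theta(\lambda)=\min_t\big\{\nu(t\sqrt{1-\lambda})+\nu(-t\sqrt\lambda)\big\}.\tag{2}$$
Lemma A.1 shows that $\theta(1/2)=2$, that $1<\theta(\lambda)<2$ for $\lambda\neq1/2$, and that $\theta(\lambda)\to1$ as $\lambda\to0$ or $1$.

**THEOREM 2.** *For each $\lambda\in(0,1)$ there are constants $c_\lambda,C_\lambda\in(0,\infty)$ such that the following hold for every fixed $K\ge2$.*

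(a) *If $\alpha<\max\{2K^{-2},\,c_\lambda K^{-\theta(\lambda)}\}$, then no sequence of valid $1-\alpha$ intervals based on the $K$-summary is consistent. This remains so if consistency is required only for Normal $F$ with unit variance.*

(b) *If $\alpha>\min\{2K^{-1},\,C_\lambda K^{-\theta(\lambda)}\}$, then there are $\varepsilon>0$ and $N_0$, neither depending on $F$, such that $I_\varepsilon$ is valid for all $N\ge N_0$.*

So, as $\alpha\to0$, the number of quantiles required is of exact order $\alpha^{-1/\theta(\lambda)}$. This is $\alpha^{-1/2}$ for groups of equal size. With quartiles, no confidence level above $87.5\%$ is compatible with consistency.

### 3.2 Alternatives Other Than Shifts

Small et al. (2006, Section 4) go on to drop the shift model. Here, dropping it has a definite price. Call $F$ and $G$ *strictly ordered* if both are continuous and strictly increasing and $G^{-1}-F^{-1}$ never vanishes on $(0,1)$.

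**THEOREM 3.** *Fix $K\ge 2$. Valid level $\alpha$ tests based on the $K$-summary, with power tending to one against every strictly ordered pair, exist if $\alpha>2/K$. They do not exist if $\alpha<2/K$.*

The tests in Theorem 3 and the tests of $\Delta=0$ derived from Theorem 2 are equally valid. Aiming at shifts lowers the attainable level from $2/K$ to order $K^{-\theta(\lambda)}$.

This gain is not available from the ordering of the $2k$ quantiles alone. A test that uses only the ordering, and is consistent against small shifts of either sign, must in the limit reject both interlaced orderings. Their total null probability tends to $2/K$.

### 3.3 Efficiency

Now let $K=K_N$ vary with $N$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$. For a score function $J$ on $(0,1)$ with $\int J=0$ and $\int J^2=1$, put
$$S_N=\sqrt{\frac{mn}{N}}\Big\{\frac1n\sum_j J(F(Y_j))-\frac1m\sum_i J(F(X_i))\Big\}.$$
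Say that tests $\phi_N$ *match $J$ at $F$* if $\phi_N-1\{S_N>z_\alpha\}\to0$ in probability when $G=F$. The one-sided linear rank test with score function $J$ has this property (Hájek, Šidák and Sen, 1999). The group rank tests of Small et al. correspond to step functions $J$.

**THEOREM 4.** *Let $0<\alpha<1/4$, let $F$ have a density, and let $J$ be as above.*

(a) *If $K_N/\sqrt N\to0$, then no valid tests based on the $K_N$-summary match $J$ at $F$, even along a subsequence. If $K_N/\sqrt N\to\infty$, then some do.*

(b) *Suppose $F$ has finite Fisher information $\mathcal I$. Let $\Delta=\delta/\sqrt N$ with $\delta>0$, and let*
$$\beta=\Phi\big(\delta\sqrt{\lambda(1-\lambda)\mathcal I}-z_\alpha\big)$$
*be the best limiting power available from the full data. If $K_N/\sqrt N\to0$, then every sequence of valid tests based on the $K_N$-summary has power with limit superior strictly below $\beta$. If $K_N/\sqrt N\to\infty$, then some such sequence, chosen for $F$, has power tending to $\beta$.*

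The negative statements apply even to tests designed with $F$ and $\delta$ known. Pooled $K\times2$ tables behave differently. Step functions are dense in $L^2$, so exact group rank tests with suitable scores attain $\beta$ when $K\to\infty$, however slowly.

## 4. A BETTER BOX

The trouble is not that three numbers per group are too few. Let $F_m$ and $G_n$ be the empirical distribution functions. Keep the outer quartiles $x_1,x_3,y_1,y_3$, and replace the medians by the midmeans
$$\bar x=2\int_{1/4}^{3/4}F_m^{-1}(u)\,du,\qquad \bar y=2\int_{1/4}^{3/4}G_n^{-1}(u)\,du.$$
Let $e$ be an exact two-sample Kolmogorov–Smirnov critical value, so that $\Pr(\sup|F_m-G_n|\le e)\ge1-\alpha$ when $F=G$.

**PROPOSITION 5.** *If $e<1/2$, then the interval*
$$\Big[\frac{\bar y-\bar x-2e(y_3-x_1)}{1-2e},\;\;\frac{\bar y-\bar x+2e(x_3-y_1)}{1-2e}\Big]$$
*is valid. Its length is $2e(x_3-x_1+y_3-y_1)/(1-2e)$.*

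For fixed $\alpha$ one may take $e=O(N^{-1/2})$, so the length is $O_P(N^{-1/2})$ for every continuous $F$. In Section 1.2, $e\approx0.019$ and the length is about $0.11$. The argument integrates the Kolmogorov–Smirnov band for the shift function, due to Doksum and Sievers (1976), over the middle half of the distribution.

## 5. SUMMARY: WHAT CAN TWO BOXES ESTABLISH?

The case study of Small et al. cannot be transferred from quartile tables to the boxes that motivated them. With the tables, assumptions are needed only to choose good scores. With the boxes, a consistent 95% interval needs assumptions for its validity. Adding equally spaced quantiles helps in two stages. Order $\alpha^{-1/\theta(\lambda)}$ of them restore consistency, whereas full efficiency is impossible with $o(\sqrt N)$ of them.

These lower bounds concern equally spaced quantiles only. They do not cover whiskers, plotted outliers, or order statistics chosen for the purpose. We have not determined the constants in Theorem 2. At 95% it shows only that the smallest sufficient $K$ lies between 7 and 41, and we do not know whether $2/K^2$ is the exact threshold for equal groups and $K\ge3$. Theorem 4 leaves open the case in which $K$ is proportional to $\sqrt N$.

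## APPENDIX: PROOFS

### A.1 Preliminaries

Let $(\mathbf u,\mathbf v)$ be the $K$-summary of independent uniform samples of sizes $m$ and $n$. Applying increasing functions $Q$ and $\widetilde Q$ to the two samples gives the summary $(Q(\mathbf u),\widetilde Q(\mathbf v))$. If $Q$ is piecewise smooth, with positive derivative and only upward jumps, it is the quantile function of a distribution with a density. We use three standard facts.

First, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives, for $r>0$,
$$\Pr(\max_i|u_i-p_i|\ge r)\le2\exp(-2mr^2),\tag{3}$$
and likewise for $\mathbf v$.

Second, let $\xi(s)$ be the centered stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$, and put $s(p)=\frac12\log\{p/(1-p)\}$. The uniform quantile process converges weakly to the Brownian bridge $\sqrt{p(1-p)}\,\xi(s(p))$. Write $a=\sqrt{1-\lambda}$, $b=\sqrt\lambda$, $\sigma_i=\sqrt{p_i(1-p_i)}$ and
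$$\xi_{N,i}=a\sqrt N(u_i-p_i)/\sigma_i,\qquad \xi'_{N,i}=b\sqrt N(v_i-p_i)/\sigma_i .$$
For fixed $K$, these vectors converge in total variation to independent copies $\boldsymbol\xi,\boldsymbol\xi'$ of $(\xi(s(p_i)))_{i\le k}$; see Reiss (1989, Chapter 4).

Third, we use the cyclic lemma of Sparre Andersen (1953). Let $M_0=0,M_1,\dots,M_K=0$ be the partial sums of exchangeable variables. Then
$$\Pr(M_1,\dots,M_k\ge0)\ge\frac1K,\qquad \Pr(M_1,\dots,M_k<0)=\frac1K\Pr\big(\max_{0\le i\le k}M_i\text{ is attained once}\big).\tag{4}$$
To see this, rotate the increments so that the path starts at a minimum or at a maximum. In particular, $\Pr(\xi_i<0\text{ for all }i)=1/K$. Because $\boldsymbol\xi'/b-\boldsymbol\xi/a$ is distributed as a multiple of $\boldsymbol\xi$, we obtain, for fixed $K$,
$$\Pr(\Delta\notin[D^-,D^+])\to2/K.\tag{5}$$
The left side is the same for every continuous $F$.

The number $\nu(t)>0$ is the lowest Dirichlet eigenvalue of $-h''+xh'$ in $L^2(\gamma)$ on $(-\infty,t)$. Let $h_t$ be its positive normalized eigenfunction. The spectral expansion of the killed process gives
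$$\Big(\int h_t\,d\gamma\Big)^2e^{-\nu(t)T}\le\Pr\{\xi(s)<t\text{ for }0\le s\le T\}\le e^{-\nu(t)T}.\tag{6}$$
Such exponents go back to Breiman's (1967) work on square root boundaries.

**LEMMA A.1.** *The function $\nu$ is nonincreasing and convex, with $\nu(0)=1$, $\nu'(0)=-\sqrt{2/\pi}$ and $\nu(\infty)=0$. The minimum in (2) is attained, and $\theta$ has the properties stated after (2).*

PROOF. Monotonicity follows from the definition. By Prékopa (1973), the probability that finitely many jointly Normal variables are all at most $t$ is log-concave in $t$. Passing to the limit, so is the probability in (6). Taking logarithms, dividing by $T$ and letting $T\to\infty$ shows that $\nu$ is convex.

The function $-x$ is a positive eigenfunction on $(-\infty,0)$, so $\nu(0)=1$. The trial function $(t-x)_+$ gives
$$\nu(t)\le\frac{\Phi(t)}{(1+t^2)\Phi(t)+t\Phi'(t)},$$
with equality at $0$. The right side has derivative $-\sqrt{2/\pi}$ at $0$ and vanishes at $\infty$. A convex function touched from above by a smooth function shares its derivative there. Hence $\nu'(0)=-\sqrt{2/\pi}$. It follows that $\nu(-\infty)=\infty$, so the minimum in (2) is attained.

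The convex function $\nu(at)+\nu(-bt)$ equals 2 at $t=0$, and its derivative there vanishes exactly when $a=b$. It always exceeds 1, because one of its two arguments is nonpositive. The choice $t=\lambda^{-1/4}$ shows that $\theta(\lambda)\to1$ as $\lambda\to0$. Finally, replacing $t$ by $-t$ gives $\theta(\lambda)=\theta(1-\lambda)$. $\square$

### A.2 Interlaced Summaries

PROOF OF THEOREM 1. (a) Let $\mathcal E$ be the event that
$$p_i-\tfrac1{2K}<u_i\le p_i<v_i<p_i+\tfrac1{2K}\quad\text{for all }i.$$
Let $\mathcal E'$ be the same event with $\mathbf u$ and $\mathbf v$ exchanged, and put $\rho_{m,n}=\min\{\Pr(\mathcal E),\Pr(\mathcal E')\}$. By Section A.1, $\rho_{m,n}\to K^{-2}$.

Given $z_1<\dots<z_{2k}$ and $h>0$, define
$$Q(u)=z_j+hu\quad\text{for }\ \tfrac j{2K}<u\le\tfrac{j+1}{2K},\qquad j=1,\dots,2k,$$
extending the first piece to 0 and the last to 1. Draw both samples from $Q$. On $\mathcal E$, the summary $(x_1,y_1,\dots,x_k,y_k)$ equals $\mathbf z+h\mathbf w$, where $\mathbf w=(u_1,v_1,\dots,u_k,v_k)$. Validity gives
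$$E\{\phi(\mathbf z+h\mathbf w)1_{\mathcal E}\}\le\alpha .$$
Neither $\mathbf w$ nor $\mathcal E$ depends on $\mathbf z$ or $h$. Integrate over any compact set $C$ of strictly increasing vectors $\mathbf z$ and let $h\to0$. Translation is continuous in $L^1_{\rm loc}$, so $\Pr(\mathcal E)\int_C\phi\le\alpha\operatorname{vol}(C)$. This proves the claim for the first interlaced ordering, and $\mathcal E'$ proves it for the second.

(b) The event $u_i\le p_i$ says that at least $mp_i$ observations of the first sample are at most $p_i$. The event $v_i>p_i$ says that fewer than $np_i$ observations of the second sample are. Apply (4) to the cell counts minus their expectations, and then use (3) with $r=1/8$. This gives
$$\Pr(\mathcal E)\ge\Big(\frac14-2e^{-m/32}\Big)\Big(\frac{1-q_n}4-2e^{-n/32}\Big),\tag{7}$$
where $q_n$ is the probability of a tie among $M_0,\dots,M_3$ in the second sample.

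For odd $n$ these four numbers have different fractional parts, so $q_n=0$. For general $n$, Stirling's bounds show that a binomial variable equals its mean with probability at most $\{2\pi np(1-p)\}^{-1/2}$. Four of the six possible ties have $p(1-p)=3/16$ and two have $p(1-p)=1/4$, so $q_n\le5.3/\sqrt n$.

The right side of (7) therefore exceeds $0.0508$ for odd $m,n\ge141$, and exceeds $0.0503$ for $m,n\ge750$. The same holds for $\mathcal E'$, so $\rho_{m,n}>0.05$.

A valid 95% interval gives, for each rational $\Delta_0$, a valid test of $\Delta=\Delta_0$ with values in $\{0,1\}$. By (a), this test accepts at almost every summary for which $(\mathbf x,\mathbf y-\Delta_0)$ is interlaced. Interlacing holds when $L<\Delta_0<D^-$ and when $D^+<\Delta_0<R$. If both ranges are nonempty, an interval that contains their rational points contains $(L,R)$.

Finally, $[L,R]$ covers $\Delta$ whenever every $u_i$ and $v_i$ is at distance less than $1/8$ from $p_i$. By (3), this fails with probability at most $4e^{-141/32}<0.05$. $\square$

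### A.3 Splicing Alternatives into One Null Distribution

Fix $K$ and thresholds $t_1<\dots<t_r$. Define $\mathbf j_N,\mathbf j'_N\in\{0,\dots,r\}^k$ by
$$j_{N,i}=\#\{l:\xi_{N,i}/a>t_l\},\qquad j'_{N,i}=\#\{l:\xi'_{N,i}/b>t_l\}.$$
Let $O_i=[p_i-\frac1{4K},\,p_i+\frac1{4K}]$. Choose smooth functions $\chi_1,\dots,\chi_k\ge0$ on $[0,1]$ with sum one, such that $\chi_i=1$ on $O_i$. For $\mathbf j\in\{0,\dots,r\}^k$, put
$$Q_{\mathbf j}=\Phi^{-1}+d\sum_i j_i\chi_i .$$
Here $d>0$ is fixed so small that every $Q_{\mathbf j}$ has positive derivative, and that $rd$ is less than the increase of $\Phi^{-1}$ across each gap between consecutive $O_i$.

**LEMMA A.2.** *Suppose valid level $\alpha$ tests $\phi_N$ have power tending to one against the pair of quantile functions $(Q_{\mathbf j},Q_{\mathbf j'})$ for every $(\mathbf j,\mathbf j')$ in a set $\mathcal S$. Then $\alpha\ge\lim\Pr\{(\mathbf j_N,\mathbf j'_N)\in\mathcal S\}$.*

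PROOF. For $u\in O_i$, define
$$Q^*_N(u)=\Phi^{-1}(u)+d\,\#\{l:u>p_i+t_l\sigma_i/\sqrt N\}.$$
Interpolate linearly between the $O_i$. Use $\Phi^{-1}$ to the left of $O_1$ and $\Phi^{-1}+rd$ to the right of $O_k$. The result is the quantile function of a distribution with a density.

With probability tending to one, $u_i,v_i\in O_i$ for all $i$. In that case $Q^*_N(\mathbf u)=Q_{\mathbf j_N}(\mathbf u)$ and $Q^*_N(\mathbf v)=Q_{\mathbf j'_N}(\mathbf v)$. Validity at $Q_N^*$ gives
$$\alpha\ge\Pr\{(\mathbf j_N,\mathbf j'_N)\in\mathcal S\}-\sum_{(\mathbf j,\mathbf j')\in\mathcal S}E\{1-\phi_N(Q_{\mathbf j}(\mathbf u),Q_{\mathbf j'}(\mathbf v))\}-o(1).$$
The sum has a fixed, finite number of terms, and each tends to zero. $\square$

PROOF OF THEOREM 2(a). Given valid consistent intervals, reject when the interval omits 0. Take one threshold $t$, and let $\mathcal S=\{(\mathbf 0,\mathbf 1),(\mathbf 1,\mathbf 0)\}$. Both alternatives are pairs of unit Normal distributions, so Lemma A.2 applies.

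With $t=0$ it gives $\alpha\ge2K^{-2}$. Now let $t$ be the minimizer in (2). Since $s(p_k)-s(p_1)=\log(K-1)$, inequality (6) gives
$$\alpha\ge\Pr(\xi_i<at\text{ for all }i)\,\Pr(\xi_i<-bt\text{ for all }i)\ge c_\lambda K^{-\theta(\lambda)}.\qquad\square$$

PROOF OF THEOREM 3. If $\alpha>2/K$, reject when $0\notin[D^-,D^+]$. By (5), this test is valid for large $N$; for the remaining $N$, never reject. Its power tends to one against every strictly ordered pair.

Conversely, let $\mathcal S$ consist of the pairs with $j'_i>j_i$ for all $i$, or $j'_i<j_i$ for all $i$. The corresponding alternatives are strictly ordered. As the thresholds become dense in the line, the limit in Lemma A.2 tends to the probability that all coordinates of $\boldsymbol\xi'/b-\boldsymbol\xi/a$ have the same sign. That probability is $2/K$. $\square$

### A.4 Staircases

The proof of Theorem 2(a) put one gap at each quantile, and confined $(\xi_i,\xi_i')$ to a quadrant. A distribution with many equal gaps can also make the $D_i$ agree, and then the quadrant is replaced by a union of many rectangles. We must show that this cannot improve the exponent.

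A *staircase* is a countable union $E=\bigcup_jA_j\times A'_j$ in the plane with two properties:

- the intervals $A_j$ are disjoint, and the intervals $A'_j$ are disjoint;
- for each $j$ there is a real $t_j$ with $A_j\subset(-\infty,at_j]$ and $A'_j\subset[bt_j,\infty)$.

Let $P_\tau$ be the transition operator of two independent copies of $\xi(s)$ over time $\tau$. It is self-adjoint on $L^2(\gamma\times\gamma)$, and norms below refer to this space. Put
$$\Theta(w)=\inf_t\{\nu(at+w)+\nu(-bt+w)\},\qquad \kappa(\tau)=\Theta\big(\pi\sqrt{\tau/2}\big).$$
The function $\Theta$ is finite and nonincreasing, and it is convex because it is a partial infimum of a jointly convex function. Also $\Theta(0)=\theta(\lambda)$. Hence, for a constant $B$ depending only on $\lambda$,
$$\theta(\lambda)-B\sqrt\tau\le\kappa(\tau),\qquad 0\le\kappa(\tau)\le2.\tag{8}$$

The next lemma is in the spirit of the Friedland–Hayman (1976) inequality for disjoint domains. Its first step is the IMS localization identity of spectral theory (Simon, 1983).

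**LEMMA A.3.** *If $E$ and $E'$ are measurable subsets of staircases, then the operator $1_EP_\tau1_{E'}$ has norm at most $\{1+\tau\kappa(\tau)\}^{-1}$.*

PROOF. Put $w=\pi\sqrt{\tau/2}$. Given $t$, let $\psi$ equal 0 to the left of $t$, rise linearly to $\pi/2$ on $[t,t+w]$, and remain there. Its squared slope on $[t,t+w]$ is $1/(2\tau)$. For $h\in H^1(\gamma)$,
$$\{(h\cos\psi)'\}^2+\{(h\sin\psi)'\}^2=h'^2+\psi'^2h^2 .$$
The function $h\cos\psi$ equals $h$ to the left of $t$ and vanishes to the right of $t+w$. Therefore
$$\int h'^2\,d\gamma+\frac1{2\tau}\int_t^\infty h^2\,d\gamma\ \ge\ \nu(t+w)\int_{-\infty}^th^2\,d\gamma .\tag{9}$$

Now let $E$ be a staircase, let $g\in L^2(\gamma\times\gamma)$, and put $h=P_{\tau/2}g$. When the second coordinate lies in $A'_j$, the section of $E$ is exactly $A_j$, so it does not meet $(at_j,\infty)$. Apply (9) to each such section with $t=at_j$, and integrate. With all integrals taken against $\gamma\times\gamma$,
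$$\int(\partial_1h)^2+\frac1{2\tau}\int_{E^c}h^2\ \ge\ \sum_j\nu(at_j+w)\int_{A_j\times A'_j}h^2 .$$
After a reflection, the same argument in the second coordinate gives this inequality with $\partial_2h$ on the left and $\nu(-bt_j+w)$ on the right. Add the two inequalities, multiply by $\tau$, and add $\int_Eh^2$ to both sides. The result is
$$\|h\|^2+\tau\|\nabla h\|^2\ge\{1+\tau\kappa(\tau)\}\int_Eh^2 .$$
If $g_l$ is the component of $g$ of Hermite degree $l$, the left side equals
$$\sum_l(1+\tau l)e^{-\tau l}\|g_l\|^2\le\|g\|^2.$$
Hence $\|1_EP_{\tau/2}\|^2\le\{1+\tau\kappa(\tau)\}^{-1}$, and this bound passes to subsets of $E$. The lemma follows from $1_EP_\tau1_{E'}=(1_EP_{\tau/2})(1_{E'}P_{\tau/2})^*$. $\square$

PROOF OF THEOREM 2(b). If $\alpha>2/K$, use (5) and $I_\varepsilon\supset[D^-,D^+]$. For the other bound we may take $\Delta=0$, by equivariance. The interval (1) lies to the right of 0 exactly on the event
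$$\mathcal M=\{0<D^-\le D^+<(1+\varepsilon)D^-\}.$$

*Step 1: reduction to Normal variables.* For large $N$, put $Q_i(w)=F^{-1}(p_i+\sigma_iw/\sqrt N)$ for $|w|\le N^{1/4}$, and extend $Q_i$ by its endpoint values. Then $x_i=Q_i(\xi_{N,i}/a)$ and $y_i=Q_i(\xi'_{N,i}/b)$, outside an event whose probability tends to zero and does not depend on $F$. By convergence in total variation, replacing $\boldsymbol\xi_N,\boldsymbol\xi'_N$ by $\boldsymbol\xi,\boldsymbol\xi'$ changes $\Pr(\mathcal M)$ by $o(1)$, uniformly in $F$. It remains to bound $\Pr(\mathcal M)$ when $x_i=Q_i(\xi_i/a)$ and $y_i=Q_i(\xi'_i/b)$, for arbitrary nondecreasing real functions $Q_i$.

*Step 2: random rounding.* Suppose $\eta=\sqrt\varepsilon<\log2$. Let $\omega,\omega'$ be uniform on $(0,1)$, independent of each other and of the data. For integers $l$, put $d_l=e^{\eta(l+\omega)}$. Let $E_{i,l}$ be the set of values of $(\xi_i,\xi'_i)$ for which
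$$d_l\le D_i<d_{l+1}\quad\text{and}\quad\lfloor y_i/d_l+\omega'\rfloor=\lfloor x_i/d_l+\omega'\rfloor+1 .$$
Fix data in $\mathcal M$. Since $\log D^+-\log D^-<\varepsilon$, all the $D_i$ fall in one cell $[d_l,d_{l+1})$, except with probability at most $\varepsilon/\eta=\eta$ over $\omega$. In that case $1\le D_i/d_l<e^\eta$, so each of the $k$ floor conditions fails with probability at most $e^\eta-1$ over $\omega'$. Therefore
$$\Pr(\mathcal M)\le\eta+k(e^\eta-1)+\sup_{\omega,\omega'}\sum_l\Pr\{(\xi_i,\xi'_i)\in E_{i,l}\text{ for all }i\}.\tag{10}$$

Fix $\omega,\omega',i,l$. The sets $W_j=\{w:\lfloor Q_i(w)/d_l+\omega'\rfloor=j\}$ are disjoint intervals in increasing order, some possibly empty. So $E_{i,l}$ is contained in the staircase $\bigcup_j(aW_j)\times(bW_{j+1})$, where empty products are omitted and $t_j=\sup W_j$.

*Step 3: the Markov property.* Let $\tau_i=s(p_{i+1})-s(p_i)$ and
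$$\Pi=\prod_{i=1}^{k-1}\{1+\tau_i\kappa(\tau_i)\}^{-1}.$$
The $l$th term of the sum in (10) is
$$\Big\langle1_{E_{1,l}},\ \big(1_{E_{1,l}}P_{\tau_1}1_{E_{2,l}}\big)\cdots\big(1_{E_{k-1,l}}P_{\tau_{k-1}}1_{E_{k,l}}\big)\,1_{E_{k,l}}\Big\rangle .$$
By Lemma A.3, it is at most $\Pi\,\|1_{E_{1,l}}\|\,\|1_{E_{k,l}}\|$. For each $i$, the sets $E_{i,l}$ are disjoint as $l$ varies. By the Cauchy–Schwarz inequality, the whole sum is therefore at most $\Pi$, however fine the grid.

Next, $\sum\tau_i=\log(K-1)$ and
$$\tau_i=\tfrac12\log\Big(1+\frac1i\Big)+\tfrac12\log\Big(1+\frac1{k-i}\Big)\le\frac1{\min(i,k-i)} .$$
So $\sum\tau_i^{3/2}$ and $\sum\tau_i^2$ are bounded uniformly in $K$. By (8) and the inequality $\log(1+z)\ge z-z^2/2$ for $z\ge0$,
$$\log\Pi\le-\theta(\lambda)\log(K-1)+B\sum\tau_i^{3/2}+2\sum\tau_i^2 .$$
Thus $2\Pi\le C_\lambda K^{-\theta(\lambda)}$ for a constant $C_\lambda$ that does not depend on $K$.

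Exchanging the samples leaves $\kappa$ unchanged, and gives the same bound for the event that (1) lies to the left of 0. Altogether,
$$\limsup_{N\to\infty}\ \sup_F\ \Pr(\Delta\notin I_\varepsilon)\le C_\lambda K^{-\theta(\lambda)}+2\eta+2k(e^\eta-1).$$
The right side is less than $\alpha$ for small $\varepsilon$. $\square$

### A.5 Local Alternatives

We use the standard results on contiguity and linear rank statistics in Hájek, Šidák and Sen (1999).

PROOF OF THEOREM 4(a). *The case $K/\sqrt N\to0$.* Suppose valid tests $\phi_N$ match $J$ at $F$ along a subsequence. Since $\alpha<1/4$ and $\xi(s)$ is continuous, there is an $\ell>0$ with
$$q:=\big[\Pr\{\xi(s)<0\text{ for }0\le s\le\ell\}\big]^2>\alpha.$$
Since $J$ is not constant, there is a closed interval $W\subset(0,1)$, with $s(W)$ of length $\ell$, on which $J$ is not almost everywhere constant. Hence $\int J\mu'\neq0$ for some smooth $\mu$ supported in the interior of $W$. We may take $\mu\ge0$, because every such function is a difference of two nonnegative ones. Exchanging the samples and replacing $J$ by $-J$ if necessary, we may assume $\int J\mu'<0$.

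Let $\psi_N(u)=u+\mu(u)/\sqrt N$, which is increasing for large $N$. Consider the alternative with quantile functions $F^{-1}$ and $F^{-1}\circ\psi_N$. Under it, $F(Y_j)$ has density $1-\mu'/\sqrt N+O(1/N)$, uniformly on $(0,1)$. So it is contiguous to $G=F$. By Le Cam's third lemma, the power of $\phi_N$ against it tends to
$$\Phi\Big(-\sqrt{\lambda(1-\lambda)}\int J\mu'-z_\alpha\Big).$$
Multiply $\mu$ by a constant so that this limit exceeds $1-(q-\alpha)$.

We now splice this alternative into a null distribution. Let $\widetilde\psi_N$ be the identity on $(0,p_1]$. On each block $(p_i,p_{i+1}]$, $i=1,\dots,k$, let it equal $\psi_N$ on the first quarter of the block, equal the identity on the second half, and interpolate linearly on the second quarter. For large $N$ we have $\max\mu/\sqrt N<1/(4K)$, so $\widetilde\psi_N$ has positive slopes and only upward jumps. The distribution with quantile function $F^{-1}\circ\widetilde\psi_N$ is then absolutely continuous with respect to $F$, so it has a density.

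Let $r_N$ be the smaller of $1/(4K)$ and the distance from the support of $\mu$ to the complement of $W$. Let $\mathcal E_N$ be the event that

- $|u_i-p_i|<r_N$ and $|v_i-p_i|<r_N$ for all $i$, and
- $u_i<p_i<v_i$ whenever $p_i\in W$.

The first condition has probability tending to one by (3), because $\sqrt Nr_N\to\infty$. The second holds if the first quantile process is negative throughout $W$ and the second is positive throughout $W$. By weak convergence, $\liminf\Pr(\mathcal E_N)\ge q$.

On $\mathcal E_N$ we have $\widetilde\psi_N(u_i)=u_i$ and $\widetilde\psi_N(v_i)=\psi_N(v_i)$ for every $i$. For $p_i\in W$ this is the construction. For $p_i\notin W$, the points $u_i,v_i$ avoid the interpolated pieces, and $\mu$ vanishes at both.

So, on $\mathcal E_N$, two samples from the spliced null distribution have exactly the same summary as the samples from the alternative. Hence
$$\alpha\ge\Pr(\mathcal E_N)-(1-\text{power of }\phi_N).$$
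Along the subsequence, the right side has limit inferior greater than $\alpha$, a contradiction.

*The case $K/\sqrt N\to\infty$.* First let $J$ have Lipschitz constant $A$. Put $T_N=\int J(H_N)\,dG_n$, where $H_N=(mF_m+nG_n)/N$. This is a linear rank statistic. Under the null hypothesis, Hájek's representation says that
$$\sqrt{nN/m}\,(T_N-ET_N)-S_N\to0\quad\text{in probability}.$$

The summary determines $F_m$ to within $1/K$, because
$$0\le F_m(x)-K^{-1}\#\{i:x_i\le x\}\le K^{-1}.$$
The same holds for $G_n$, and hence for $H_N$. Take two data sets with the same summary. Changing $H_N$ from one to the other alters $T_N$ by at most $A/K$. So does changing $G_n$, by summation by parts, since $J(H_N)$ has total variation at most $A$.

Let $\phi_N$ reject when the exact, nonrandomized level $\alpha$ test based on $T_N$ rejects for every untied data set with the observed summary. This test depends only on the ordering of the summary, so it is measurable, and it is valid. It can differ from the exact test only when the standardized $T_N$ is within $O(\sqrt N/K)=o(1)$ of its critical value, which tends to $z_\alpha$. So it matches $J$.

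For general $J$, take standardized Lipschitz functions $J_r\to J$ in $L^2$. The corresponding statistics $S_N$ differ by a variable with null mean zero and variance $\int(J_r-J)^2$, for every $N$. Letting $r\to\infty$ slowly enough with $N$ completes the proof. $\square$

PROOF OF THEOREM 4(b). Let $f$ be the density of $F$. Take $J=-\mathcal I^{-1/2}(f'/f)\circ F^{-1}$ and $c=\delta\sqrt{\lambda(1-\lambda)\mathcal I}$. Let $\Pr_0$ be the null distribution in which both samples come from $F(\cdot-\lambda\delta/\sqrt N)$, and let $\Lambda_N$ be the likelihood ratio of the alternative to $\Pr_0$.

By local asymptotic normality, the alternative, $\Pr_0$ and the null distribution $G=F$ are mutually contiguous, and
$$\log\Lambda_N=cS_N-c^2/2+o_P(1).$$
Under $\Pr_0$, the statistic $S_N$ is asymptotically standard Normal. So $\phi_N^*=1\{S_N>z_\alpha\}$, and any tests that match $J$, have limiting power $\beta$. With (a), this proves the positive statement.

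Conversely, suppose valid tests $\phi_N$ have limiting power at least $\beta$ along a subsequence. Put $\Lambda^*=\exp(cz_\alpha-c^2/2)$. Comparing powers and sizes gives
$$E_0\{(\phi^*_N-\phi_N)(\Lambda_N-\Lambda^*)\}\le o(1).$$
The integrand equals $|\phi_N^*-\phi_N|\,|\Lambda_N-\Lambda^*|$ outside an event of vanishing probability. Moreover, $\Lambda_N$ is uniformly integrable and has a continuous limiting distribution. Hence $\phi_N-\phi^*_N\to0$ in probability under $\Pr_0$, and by contiguity under $G=F$. If $K/\sqrt N\to0$, this contradicts (a). $\square$

### A.6 The Midmean

PROOF OF PROPOSITION 5. The interval is shift equivariant, so take $\Delta=0$. If $\sup|F_m-G_n|\le e$, then $G_n^{-1}(u)\le F_m^{-1}(u+e)$ for $u\le3/4-e$. Also $G_n^{-1}(u)\le y_3$ for $u\le3/4$. Therefore
$$\frac{\bar y}2\le\int_{1/4+e}^{3/4}F_m^{-1}(u)\,du+ey_3\le\frac{\bar x}2-ex_1+ey_3 .$$
So the lower endpoint is at most 0. Exchanging the samples shows that the upper endpoint is at least 0. $\square$
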